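# How to make a digraph strongly connected in subcubic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *covering* (or dijoin) of a digraph is a set of edges whose contraction leaves a strongly connected digraph. Frank found a cheapest covering, together with an optimal packing of directed cuts, in $O(n^5)$ steps. The best published strongly polynomial bounds are $O(n^2m)$ and $\tilde O(n^{\omega+1})$. We give a Las Vegas algorithm that finds both objects, for arbitrary non-negative real costs and a digraph without parallel edges, in $\tilde O(n^2m^{1/3})\le\tilde O(n^{8/3})$ expected steps. It is strongly polynomial and uses no fast matrix multiplication.

## 1. Introduction

This paper shows that a cheapest set of edges whose contraction makes a digraph strongly connected can be found in a truly subcubic expected number of steps, whatever the costs are.

Let $G=(V,E)$ be a weakly connected digraph with $n$ vertices, $m$ edges and a non-negative real cost function $d$. We assume that there are no loops and no two edges with the same tail and head, since only the cheapest of such edges matters. Thus $m\le n^2$.

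A *kernel* is a non-empty proper subset of $V$ which no edge leaves. The edges entering a kernel form a *dicut*, and a *covering* is an edge set meeting every dicut. A *packing* gives non-negative weights to dicuts so that those containing an edge $e$ have total weight at most $d(e)$. The following theorem is due to Lucchesi and Younger [16] and, in weighted form, to Edmonds and Giles [5].

**Theorem A.** *The minimum cost of a covering equals the maximum total weight of a packing. For integral $d$ the packing can be chosen integral.*

Frank [7] proved this by an $O(n^5)$ algorithm that works for real costs. Gabow [10] lowered the bound for finding the covering to $O(n^2m)$. The bottleneck of Frank's method amounts to $O(n)$ all-pairs 2-reachability computations, so fast matrix multiplication gives $\tilde O(n^{\omega+1})$; see [12]. Here $\omega$ is the matrix multiplication exponent and $\tilde O$ hides powers of $\log n$. These are the best published strongly polynomial bounds that we know. Neither is subcubic, even if $\omega=2$.

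For unit costs, Gabow's scaling method [9] takes the time of $O(\min\{m^{1/2},n^{2/3}\})$ transitive closures. Nalam and Saranurak [18] need $O(\tau)$ transitive closures when the minimum covering has $\tau$ edges, and they also give a weighted version.

We prove the following. A *step* is an ordinary operation on $O(\log n)$-bit words, an addition, subtraction or comparison of reals, or a multiplication or division of a real by an integer of size $n^{O(1)}$.

**Theorem B.** *There is a randomized algorithm which, for any $G$ and $d$ as above, returns a minimum cost covering and a maximum packing of dicuts. The output is always correct, and the expected number of steps is*
$$\tilde O(n^2m^{1/3})\le\tilde O(n^{8/3}).$$
*For integral $d$ the packing is integral. For rational $d$ all numbers computed have polynomial length.*

The proof first reduces an iteration of Frank's type to near-linear time. That alone gives $\tilde O(nm)$, which is still cubic for dense digraphs. Three further ideas remove the need for $n$ iterations on the whole digraph.

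1. After a few edges have been made free, the kernels are those of a sparse digraph (§4).
2. Solving the problem on random edge samples yields a potential that is violated by few edges of a fixed optimal solution (§6). It may be violated by many other edges.
3. From such a potential a parametric procedure reaches the optimum quickly, without knowing which of the violating edges are needed (§5).

Several ingredients come from earlier work. The optimality criteria and the passage from potentials to dicuts are Frank's [7]. Compact representations of crossing families by balanced decomposition go back to Gabow [10], and dominator trees are used for 2-reachability in [12]. The sampling rule is Clarkson's [3], analysed as in Gärtner and Welzl [11]; Assadi [1] uses it for approximate matchings. Seeking a potential under which optimal solutions use few negative edges resembles the hop reduction of Fineman [6]. The parametric procedure combines the shortest path method of Karp and Orlin [14] and Young, Tarjan and Orlin [19] with minimum mean cycle selection as in Cui and Fujishige [4].

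We contract the edges of cost zero at the outset, add them to the final covering, and remove the resulting loops and parallel edges. So from now on $d>0$ and $n\ge2$.

## 2. Coverings and potentials

We shall vary the kernels and the available edges separately. A *frame* is a digraph $K$ on $V$ in which the head of every edge of $G$ is reachable from its tail. Every kernel of $K$ is then a kernel of $G$. We write $|K|$ for the number of edges of $K$. Fix a frame and put
$$\mathcal P=\{b\in\mathbb Z^V:\ b(V)=0,\ \ b(X)\ge1\text{ for every kernel }X\text{ of }K\}.$$

Fix also a vertex $s$ and a spanning tree $T\subseteq E$ of the underlying graph. Let $T\subseteq A\subseteq E$. For $x\in\mathbb Z_+^A$ put $\partial x=\sum_{uv\in A}x(uv)(\chi_v-\chi_u)$, where $\chi$ denotes an incidence vector. We call $x$ a *covering* (on $A$, for the frame $K$) if $\partial x\in\mathcal P$. This says that the support of $x$ enters every kernel of $K$; for instance, $\chi_T$ is a covering. More generally, $x$ is a *$v$-covering* if $\partial x+\chi_s-\chi_v\in\mathcal P$.

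For positive costs, a cheapest covering is the incidence vector of a forest. Indeed, a second copy of an edge is useless, and a dicut containing one edge of an undirected cycle contains another.

Given a covering $x$, put $b=\partial x$ and write $u\Rightarrow v$ if $b-\chi_u+\chi_v\in\mathcal P$. Equivalently, every kernel $X$ of $K$ with $b(X)=1$ that contains $u$ also contains $v$. This relation is reflexive and transitive.

The kernels form a crossing family, so $\mathcal P$ is the set of integer points of an integral base polyhedron. We use two standard properties of such sets [8, 17]. The first follows by induction from the simultaneous exchange property, and the second is the no-shortcut lemma.

(2.1) *If $b'\in\mathcal P$, then $b'-b$ is a sum of vectors $\chi_v-\chi_u$ with $u\Rightarrow v$.*

(2.2) *Let $u_1,v_1,\dots,u_l,v_l$ be distinct. Suppose that $u_i\Rightarrow v_i$ for all $i$, and that $u_j\Rightarrow v_i$ holds only if $j\le i$. Then $b+\sum_i(\chi_{v_i}-\chi_{u_i})\in\mathcal P$.*

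For costs $c\ge0$, the *auxiliary digraph* of $x$ has vertex set $V$ and three kinds of arcs:

- a *white* arc $uv$ of length $c(uv)$ for each $uv\in A$;
- a *blue* arc $vu$ of length $-c(uv)$ whenever $x(uv)>0$;
- a *red* arc $vu$ of length $0$ whenever $u\Rightarrow v$ and $u\ne v$.

It is strongly connected, because each $uv\in T$ gives a white arc $uv$ and a red arc $vu$. A *potential* $p:V\to\mathbb R$ is *feasible* for $x$ if every arc $zw$ has length at least $p(w)-p(z)$. Arcs for which equality holds are *tight*.

(2.3) **Lemma.** *Let $p$ be feasible for $x$. Every $v$-covering $x'$ satisfies $cx'\ge cx+p(v)-p(s)$. In particular, $x$ is a cheapest covering. Moreover, $p$ is feasible for every other cheapest covering.*

**Proof.** The red arcs and (2.1) show that $\partial x$ minimizes $p\cdot b$ over $\mathcal P$. The white and blue arcs give $cx=p\cdot\partial x$ and $cx'\ge p\cdot\partial x'$. Since $\partial x'+\chi_s-\chi_v\in\mathcal P$, the inequality follows.

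If $v=s$ and equality holds, then every edge in the support of $x'$ is tight, and $\partial x'$ also minimizes $p\cdot b$. These two facts give feasibility on the blue and red arcs of $x'$. ∎

To *switch* $x$ along a path or cycle is to add $1$ on the edges of its white arcs and subtract $1$ on the edges of its blue arcs. The cost changes by the length of the path or cycle.

Let $q$ map $V$ to a totally ordered set so that $u\Rightarrow v$ implies $q(u)\le q(v)$. Call a red arc *level* if $q$ is equal at its ends. Let $U$ be a set of white and blue arcs.

(2.4) **Lemma.** *Among the simple paths from $a$ to $a'$ consisting of arcs of $U$ and level red arcs, take one with the fewest arcs of $U$. Switching along it gives $x'\ge0$ with $\partial x'+\chi_a-\chi_{a'}\in\mathcal P$. If a white or blue arc $a'a$ closes the path to a cycle, switching along this cycle gives a covering.*

**Proof.** By transitivity we may merge consecutive red arcs. The red arcs $v_iu_i$ of the path then have distinct ends. Summing $\chi_{\rm head}-\chi_{\rm tail}$ along the path gives
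$$\partial x'+\chi_a-\chi_{a'}=\partial x+\sum_i(\chi_{v_i}-\chi_{u_i}).$$

Number the red arcs by increasing value of $q$, breaking ties by position on the path. Suppose that $u_j\Rightarrow v_i$ with $j>i$. Then $q(u_j)\le q(v_i)\le q(u_j)$. So $v_iu_j$ is a level red arc, and $v_iu_i$ precedes $v_ju_j$ on the path. Using $v_iu_j$ would skip an arc of $U$, a contradiction. Hence (2.2) applies.

The closing arc adds $\chi_a-\chi_{a'}$ to $\partial x'$. No blue arc is used twice, so the vectors stay non-negative. ∎

Let $g_v(A)$ be the minimum cost of a $v$-covering on $A$.

(2.5) **Lemma.** *Let $c>0$, let $x$ have a feasible potential, and let $\pi(v)$ be the distance from $s$ to $v$ in the auxiliary digraph. Then $g_v(A)=cx+\pi(v)$. There is a set $Q(A)\subseteq A$ of at most $2n$ edges such that every $v$ has a cheapest $v$-covering $x_v\le2\chi_{Q(A)}$.*

**Proof.** The potential $\pi$ is feasible, so (2.3) gives $g_v(A)\ge cx+\pi(v)$. In the digraph of $\pi$-tight arcs, take a tree of paths from $s$, each with as few white and blue arcs as possible. By (2.4) with $q=\pi$, switching along the path to $v$ gives a $v$-covering of cost $cx+\pi(v)$. Let $Q(A)$ consist of the forest supporting $x$ and the edges of the white tree arcs. ∎

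## 3. A sparse substitute for the red arcs

There may be about $n^2$ red arcs even when $K$ is sparse. We replace them by paths in a sparse digraph.

Form a digraph $D$ from two copies of every edge of $K$ and $\min\{x(e),2\}$ reversed copies of every $e\in A$. It is strongly connected. Exactly one of its edges leaves a set $X$ if and only if $X$ is a kernel of $K$ with $\partial x(X)=1$.

In any strongly connected digraph, call $Y$ an *in-set* if exactly one edge enters it, and call that edge its *gate*. The complements of in-sets are *out-sets*. In $D$ we have

> $u\Rightarrow v$ if and only if every in-set containing $v$ contains $u$.

In this section we take this as the definition of $\Rightarrow$, for an arbitrary strongly connected digraph $D$ on $V$. Parallel edges are allowed.

(3.1) **Proposition.** *If $D$ has $M$ edges, one can construct in $\tilde O(M)$ steps a digraph $J$ on a superset of $V$ such that, for $u,v\in V$, there is a path from $u$ to $v$ in $J$ exactly when $u\Rightarrow v$.*

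The proof is recursive and rests on three lemmas.

(3.2) **Lemma.** *If $X$ is an in-set or an out-set, contracting $V-X$ to one vertex does not change $\Rightarrow$ on $X$.*

**Proof.** By reversing all edges we may assume that $X$ is an in-set. Every in-set of the contracted digraph comes from an in-set of $D$. Conversely, let $u,v\in X$, and let the in-set $Y$ contain $v$ but not $u$. If $X\cup Y=V$, then $Y$ survives the contraction. Otherwise $X\cap Y$ is an in-set, by submodularity of the indegree, and it survives. ∎

For a vertex $r$ and an edge $g$, let $Y(r,g)$ be the set of vertices that reach $r$ in $D-g$. It is either $V$ or an in-set with gate $g$. It lies inside every in-set that contains $r$ and has gate $g$.

For fixed $r$, the complements of these sets form a laminar family. They are the subtrees of the dominator tree of the reversed digraph with all edges subdivided. Thus a near-linear dominator computation [15] describes all of them, and gives their weights for any weighting of the vertices. In the same way one finds the edges lying on all paths from $r$ to each vertex.

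Write $u\Rightarrow_r v$ if every in-set that avoids $r$ and contains $v$ contains $u$. If $u\Rightarrow r$, then $u\Rightarrow_r v$ is equivalent to $u\Rightarrow v$.

(3.3) **Lemma.** *The assertion of (3.1) holds for the relation $\Rightarrow_r$.*

**Proof.** Fix a spanning out-tree rooted at $r$. Call an edge a *bridge* if it lies on all paths from $r$ to its head. Bridges are tree edges, and the gate of an in-set avoiding $r$ is a bridge. Let $\beta(v)$ be the last edge of the tree path to $v$ that lies on all paths from $r$ to $v$. It is a bridge; let $h(v)$ be its head.

If $\beta(v)$ does not exist, then $v$ lies in no in-set avoiding $r$, and we draw arcs from all vertices to $v$.

Otherwise, consider each edge $uv$ that is not a bridge. The tree path to $u$, followed by $uv$, must contain $\beta(v)$. So $u$ is a descendant of $h(v)$, possibly $h(v)$ itself. Draw arcs to $v$ from all vertices of the tree path from $h(v)$ to $u$.

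These arcs belong to $\Rightarrow_r$. Indeed, let the in-set $Y$ contain $v$ and avoid $r$. Its gate lies on all paths from $r$ to $v$, and hence on the tree path to $h(v)$. The walk from $h(v)$ down to $u$ and on to $v$ avoids the gate and ends in $Y$, so it lies in $Y$.

For the converse, suppose that $\beta(v)$ exists. Let $Y$ be the set of vertices that reach $v$ by drawn arcs. By the previous paragraph, no $y\in Y$ is reachable from $r$ in $D-\beta(v)$. Hence $h(y)$ exists and lies on the tree path from $h(v)$ to $y$.

We claim that this tree path lies in $Y$. For $y=v$, either $v=h(v)$ or the tree edge into $v$ is not a bridge, and the claim follows. Suppose that it holds for $y$ and that $y'y$ is a drawn arc. Then the tree paths from $h(v)$ to $h(y)$ and from $h(y)$ to $y'$ both lie in $Y$, so it holds for $y'$.

By construction, an edge of $D$ entering $Y$ is a bridge, and therefore a tree edge. By the claim it is $\beta(v)$. Thus $Y$ is an in-set avoiding $r$, and it contains every $u$ with $u\Rightarrow_r v$.

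It remains to store the arcs compactly. One extra node handles all arcs of the first kind. For the others, create a node for each downward tree path with $2^i$ vertices, $i\ge1$, and give it arcs from the nodes of its two halves. Every downward path is a union of two paths whose numbers of vertices are powers of two. The total size is $O(M\log M)$. ∎

Now give the vertices non-negative weights $w$ with total $1$, and let $0<\varepsilon\le1/20$. A set is *light* if its weight is at most $\varepsilon$. A vertex is *central* if it lies in no light in-set. One dominator computation either confirms that a vertex is central or finds a light in-set containing it.

(3.4) **Lemma.** *In near-linear time one can find either*

(i) *a central vertex, or*

(ii) *two in-sets with union $V$, each of weight at most $3/4$, whose intersection has weight at most $2\varepsilon$.*

**Proof.** We begin with an observation. Let $Y=Y(r,g)\ne V$. Let $Y'$ be an in-set with gate $g'$ that contains the tail of $g$, and suppose that $Y\cup Y'\ne V$. Only $g'$ can enter $Y\cup Y'$, so this set is an in-set with gate $g'$. The vertices of $Y$ and the tail of $g$ reach $r$ inside it. Therefore
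$$Y\subsetneq Y(r,g')\subseteq Y\cup Y'.\tag{3.5}$$

We test three vertices $r,a,a'$ and stop if one of them is central. Suppose that none is.

Take any $r$. Among the sets $Y(r,g)$ of weight at most $1/2$, let $X$ have the most vertices. Let $ab$ be its gate. Applying (3.5) to $X$ and a light in-set containing $a$ gives $w(X)>1/2-\varepsilon$.

Among the sets $Y(a,g)\ne V$ whose intersection with $X$ is light, let $Y$ have the most vertices. Such a set exists because $a$ is not central. Let $a'$ be the tail of its gate. Let $Y'$ be a light in-set containing $a'$, with gate $g'$, and put $Z=Y\cup Y'$. Then
$$w(X\cap Z)\le2\varepsilon<w(X).$$
So $Z\ne V$, and $Z$ is an in-set with gate $g'$ and weight less than $1/2+3\varepsilon$. We show that $X\cup Z=V$, which gives (ii).

Otherwise some edge enters $X\cup Z$. It is not $ab$, since $a\in Y$, so it is $g'$. Thus $g'\ne ab$ and the tail of $g'$ is outside $X$. Its head is then outside $X$ too.

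By (3.5) and the choice of $Y$, the set $Y(a,g')\cap X$ is not light. Hence $Y'$ meets $X$. An edge entering $Y'\cap X$ cannot be $g'$, so it is $ab$, and $b\in Y'$. Since $ab$ is not the gate of $Y'$, also $a\in Y'$. But then $Y(a,g')\subseteq Y'$ is light, a contradiction. ∎

**Proof of (3.1).** Give each original vertex its degree in $D$ as its weight. Vertices created by contraction get weight zero. Put $\varepsilon=1/(20\lceil\log_2 2M\rceil)$. A recursive call with at most one original vertex does nothing. Any other call applies (3.4), with the weights normalized. To *recurse on* a set means to contract its complement and make a new call; by (3.2) this preserves the relation on the set.

In case (ii), recurse on both in-sets. If $u\Rightarrow v$, an in-set containing $v$ contains $u$, so the pair survives in one of the calls.

In case (i), let $r$ be central. The maximal non-empty sets $V-Y(r,g)$ are disjoint out-sets, each with less than a $1-\varepsilon$ fraction of the weight. Recurse on each of them. If $u$ lies in one of these sets and $u\Rightarrow v$, then $v$ lies in the same set.

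Every remaining vertex $u$ satisfies $u\Rightarrow r$. Add to $J$ a fresh copy of the digraph of (3.3). Add an arc from each remaining original vertex to its copy, and an arc from the copy of every original vertex back to that vertex.

Every related pair is now joined by a path. A path between original vertices through a single copy joins only related pairs. Transitivity proves that $J$ is correct.

The recursion has depth $O(\log^2M)$. Put $\delta=7\varepsilon$, so that $(1+2\varepsilon)(3/4)^\delta\le1$. In both cases, a call of weight $W$ makes calls of weights $W_i$ with $\sum_iW_i^{1+\delta}\le W^{1+\delta}$. The weights are integers, so each level has total weight at most $(2M)^{1+\delta}=O(M)$.

A call has $O(\log^2M)$ contracted vertices. We drop loops and keep at most two parallel edges from one contracted vertex to another; this changes no in-set. A call of weight $W$ then has $W+O(\log^4M)$ edges. The total time is $\tilde O(M)$. ∎

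Delete from $J$ all extra nodes that are not reachable from $V$ or do not reach $V$. The *expanded digraph* of $x$ consists of the white and blue arcs and the reverse of $J$, whose arcs have length zero. We call the latter its *red part*. Distances between vertices of $V$ are the same as in the auxiliary digraph.

A function $q$ as in (2.4) extends to an extra node $z$ by taking the least $q(v)$ over the $v\in V$ that reach $z$ in the red part. Sorting and one search compute this extension. It does not increase along arcs of the red part, so level red arcs correspond to paths on which it is constant. In particular, feasible potentials extend to feasible potentials.

Consequently each of the following takes $\tilde O(|K|+|A|)$ steps:

- building the expanded digraph;
- computing distances by Dijkstra's method, given a feasible potential;
- finding the path of (2.4), as a shortest path with lengths $0$ and $1$.

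## 4. Making edges free and restoring their costs

(4.1) **Lemma.** *Suppose that we have a covering and a feasible potential for costs $c\ge0$, and that $c(e)=0$. After $c(e)$ is raised to $d(e)$, a covering with a feasible potential can be found in $\tilde O(|K|+|A|)$ steps.*

**Proof.** Let $e=uv$. Replace $x(e)$ by $\min\{x(e),2\}$, which does not change the auxiliary digraph. Then repeat the following.

If $x(e)=0$, raise the cost and stop. Otherwise, temporarily delete the blue arc of $e$ and give its white arc length $d(e)$. The potential remains feasible. Compute the distances $q$ from $u$. We have $c(e)\le q(v)\le d(e)$. Set $c(e)=q(v)$. Then $q$ is feasible for $x$, also on the two arcs of $e$. If $q(v)=d(e)$, stop.

If $q(v)<d(e)$, there is a tight path from $u$ to $v$ that uses neither arc of $e$. Apply (2.4), with $U$ the set of the other tight white and blue arcs, and close the path by the blue arc of $e$. Switching preserves the cost and lowers $x(e)$ by one. By (2.3), $q$ remains feasible.

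At most two switches take place. ∎

When the edges of $T$ are free, the zero potential is feasible for $\chi_T$. Restoring their costs one at a time gives:

(4.2) *For the costs $d$, a covering on $A$ with a feasible potential can be found in $\tilde O(n(|K|+|A|))$ steps.*

To benefit from a small set $A$ we also need a small frame. We cannot simply sample the frame, because one missing edge may change the whole solution. A directed cycle needs no contraction, whereas after the removal of one edge all the others must be contracted. Instead we make a few edges free. Let $F^*$ denote the set of reversed edges of $F$.

(4.3) **Lemma.** *For an integer $1\le L\le n$ one can find, in $\tilde O(m)$ steps, a set $F\subseteq E$ of $O((n/L)\log n)$ edges and a frame $K$ with $O(nL)$ edges that has the same kernels as $G+F^*$.*

**Proof.** Call an edge $uv$ *heavy* if $u$ has outdegree at least $L$ and $v$ has indegree at least $L$. At most $2nL$ edges are not heavy.

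The greedy hitting set algorithm finds a set $Z$ of $O((n/L)\log n)$ vertices meeting every out-neighbourhood and every in-neighbourhood of size at least $L$. For the vertices concerned, choose an out-neighbour $z^+(u)\in Z$ and an in-neighbour $z^-(v)\in Z$.

For a heavy edge $uv$, the three edges $uz^+(u)$, $uv$ and $z^-(v)v$ join $z^+(u)$ to $z^-(v)$ in the undirected sense. Consider the graph on $Z$ formed by these pairs, and take a maximal forest in it. For each edge of the forest, put one corresponding triple into $F$. Then $|F|\le3|Z|$.

Let $K$ consist of the edges that are not heavy, the chosen edges $uz^+(u)$ and $z^-(v)v$, and $F\cup F^*$. For a heavy edge $uv$, one can go in $K$ from $u$ to $z^+(u)$, then through $F\cup F^*$ to $z^-(v)$, and then to $v$. So the subgraph $K$ of $G+F^*$ has the same reachability relation as $G+F^*$, and hence the same kernels. ∎

(4.4) **Lemma.** *Let $F$ and $K$ be as in (4.3). Let $x$ be a covering on $E$ for the frame $K$, with a potential $p$ feasible for the costs $d$. If the costs on $F$ are set to zero, then $x+2\chi_F$ is a covering for the frame $G$, and $p$ is feasible for it.*

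**Proof.** The kernels of $K$ are the kernels of $G$ that $F$ does not enter. On these, $\partial(x+2\chi_F)$ agrees with $\partial x$. On the other kernels of $G$ it is at least $2$. So we have a covering with the same relation $\Rightarrow$.

For $uv\in F$, both $u\Rightarrow v$ and $v\Rightarrow u$ hold. Hence $p(u)=p(v)$, as the white and blue arcs of length zero require. ∎

## 5. Admitting the missing edges

In this section and the next, the frame $K$ is fixed.

(5.1) **Proposition.** *Let $N\subseteq E-T$. Suppose that we have a covering on $E-N$ with a feasible potential for the costs $d$. Let $k\ge1$ be such that every $v$ has a cheapest $v$-covering $x_v$ on $E$ with $x_v(N)\le k$. Then a covering on $E$ with a feasible potential can be found in*
$$\tilde O(km+k^2|K|)$$
*expected steps. The algorithm need not know $k$.*

We use the theorem of Bernstein, Nanongkai and Wulff-Nilsen [2] in the following form.

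(5.2) *In a digraph with $M$ arcs and integer lengths of absolute value $M^{O(1)}$, a Las Vegas algorithm finds a negative cycle or a shortest path tree from a given source in $\tilde O(M)$ expected steps.*

By adding a source, it also finds a negative cycle or a feasible potential.

**Proof of (5.1).** We work on $A=E$ with the costs $d_\lambda=d+\lambda\chi_N$. If the given potential is feasible at $\lambda=0$, we are done. Otherwise we start with the least $\lambda$ at which it is feasible. We lower $\lambda$ to zero, always keeping a covering $x$ with a feasible potential. Since $x$ is a forest, the red part has size $\tilde O(|K|)$. It is rebuilt only when $x$ changes. Let $M=\tilde O(m+|K|)$ be a fixed upper bound on the number of arcs in the expanded digraph.

The *count* of a vector $y$ is $y(N)$. The count of an arc is $+1$ for a white arc of an edge in $N$, $-1$ for a blue arc of such an edge, and $0$ otherwise. So the count is the slope of the cost or length as a function of $\lambda$.

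For $\lambda>0$, let $\gamma_v(\lambda)$ be the largest count of a cheapest $v$-covering. If $y$ is cheapest at $\lambda$ and $y'$ at $\lambda'<\lambda$, adding the two optimality inequalities gives $y(N)\le y'(N)$. This also applies with $\lambda'=0$ and $y'=x_v$. Hence:

(5.3) *We have $0\le\gamma_v(\lambda)\le k$, and $\gamma_v(\lambda)$ does not decrease as $\lambda$ decreases.*

Call $x$ *settled* if no cycle of length zero has positive count. In that case, for a node $z$ of the expanded digraph, let $\sigma(z)$ be the largest count of a shortest path from $s$ to $z$.

(5.4) **Claim.** *If $x$ is settled at $\lambda>0$, then $\sigma(v)=\gamma_v(\lambda)-x(N)$ for $v\in V$, and $|\sigma(z)|\le k$ for every node $z$.*

**Proof.** Lower $\lambda$ by a sufficiently small $\eta>0$. No negative cycle arises, and the distance to $v$ falls by $\eta\sigma(v)$. By (2.5), $g_v(E)$ falls by $\eta(x(N)+\sigma(v))$.

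Since $d>0$, only finitely many $v$-coverings are cheapest for some parameter in $[0,\lambda]$. So $g_v(E)$ also falls by exactly $\eta\gamma_v(\lambda)$. This proves the equation, and (5.3) gives $|\sigma(v)|\le k$. For an extra node $z$ we have $\sigma(z)=\sigma(v)$, where $v$ is the last vertex of $V$ on a path attaining $\sigma(z)$. ∎

The algorithm works in *phases*, each of which has two parts.

**Part 1: settling.** Let $p$ be the current potential. The cycles of length zero are those consisting of tight arcs. Use (5.2) to test whether one of them has positive count.

If so, let $\mu>0$ be the largest ratio of the count to the number of white and blue arcs, over the tight cycles containing such arcs. This is a fraction in $(0,1]$ with denominator at most $n$. Bisection finds it with $O(\log n)$ applications of (5.2). Give each tight white or blue arc the secondary length $\mu$ minus its count, and each tight arc of the red part the secondary length $0$. One more application gives a feasible potential $\rho$ for these lengths.

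Order the pairs $q=(p,\rho)$ lexicographically. Then $u\Rightarrow v$ implies $q(u)\le q(v)$. Let $U$ be the set of white and blue arcs that are tight for both potentials. A cycle attaining $\mu$ is tight for both. So a strong component computation finds an arc of $U$ on such a doubly tight cycle.

Close this arc by the path of (2.4), and switch. The resulting cycle has length zero and secondary length zero. Therefore the cost is unchanged and the count strictly increases. By (2.3), $p$ remains feasible.

Repeat until $x$ is settled. Then compute a shortest path tree from $s$ whose paths have the counts $\sigma(z)$. For this, run Dijkstra's method, and apply (5.2) with negated counts to the arcs that are tight for the distances.

**Part 2: lowering $\lambda$.** For each node $z$, keep the length $\pi_z$ of its tree path as a linear function of $\lambda$. The *reduced length* of an arc $zw$ is its length plus $\pi_z-\pi_w$. All reduced lengths are non-negative at the current $\lambda$. If a reduced length has positive slope, call the parameter at which it vanishes the *key* of the arc. Keep the keys in a heap and repeat the following.

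If no key is positive, set $\lambda=0$ and stop the algorithm; the tree lengths form a feasible potential. Otherwise lower $\lambda$ to the largest key, and let $zw$ be an arc with this key. Traverse the subtree of $w$.

- If it contains $z$, we have a cycle of length zero and positive count. End the phase.
- Otherwise make $zw$ the tree arc entering $w$. Update the functions in the subtree and the keys of the incident arcs. The current values of these functions do not change, and each of their slopes rises by at least one.

The *work* of an update is the sum of the degrees of the nodes in the subtree. We also end the phase as soon as its total work reaches $M$. The tree lengths give the potential for the next phase.

Each switch takes $\tilde O(M)$ expected steps, and so does the rest of each phase. The count of $x$ starts at zero, rises at every switch, and by (5.3) never exceeds $k$. So there are at most $k$ switches.

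(5.5) **Claim.** *The number of phases is at most $k+1+\tilde O(km+k^2|K|)/M$.*

**Proof.** Let $\sigma_i$ be the function $\sigma$ after Part 1 of phase $i$. Consider an index $i$ such that phase $i+1$ makes no switch. Then phase $i$ ended because its work reached $M$. Its last tree consists of shortest paths, so their counts are at most the values of $\sigma_{i+1}$. It follows that $\sigma_{i+1}\ge\sigma_i$ and
$$M\le\sum_z\deg(z)\bigl(\sigma_{i+1}(z)-\sigma_i(z)\bigr).$$
Sum over all such $i$, and split each degree into its white and blue part and its red part.

White and blue arcs meet only vertices of $V$, and at most $2\deg_G(v)$ of them meet $v$. By (5.4), the increments of $\sigma(v)$ in our sum are increments of $\gamma_v$. By (5.3) they total at most $k$. So these arcs contribute at most $4km$.

While $x$ is unchanged, the red part is fixed, and by (5.4) each $\sigma(z)$ rises by at most $2k$. There are at most $k+1$ different coverings. So the red parts contribute $\tilde O(k^2|K|)$.

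The phases not counted here are the first one and those with a switch. ∎

Multiplying by $\tilde O(M)$ completes the proof of (5.1). ∎

## 6. Sampling the edges

We now find a set $N$ for which (5.1) applies with a small $k$. Put $h=\lceil\log_2 2m\rceil$, and give each $e\in E-T$ the probability $\theta(e)=2^{-h}$.

(6.1) **A round.** Form $S$ from $T$ by adding every other edge $e$ independently with probability $\theta(e)$. Apply (4.2) with $A=S$, and compute the distances $\pi$ from $s$. Let
$$N=\{uv\in E:\ \pi(v)-\pi(u)>d(uv)\}.$$
Double $\theta(e)$ for every $e\in N$.

The set $N$ is disjoint from $S$, and $\pi$ remains feasible when all edges of $E-N$ are made available. So every round supplies an input for (5.1). An edge with $\theta(e)=1$ is always in $S$. Hence the probabilities never exceed $1$, and:

(6.2) *Each edge belongs to $N$ in at most $h$ rounds.*

(6.3) **Lemma.** *A round increases $\sum_e\theta(e)$ by at most $2n$ in expectation. Consequently the sample of round $t$ has expected size at most $2nt$.*

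**Proof.** Condition on the earlier rounds. Say that $e=uv$ *violates* $S$ if $g_v(S)-g_u(S)>d(e)$. By (2.5), this is the same as $e\in N$. No edge of $S$ violates $S$.

If $e\in S-T$ and $e\notin Q(S)$, deleting $e$ changes none of the values $g_v(S)$. Such an edge does not violate $S-e$. Thus at most $2n$ edges $e\in S-T$ violate $S-e$.

The event that $e$ violates $S-e$ is independent of the event $e\in S$. It also occurs whenever $e$ violates $S$. Summing over $e\in E-T$, we get
$$\sum_e\theta(e)\Pr[e\text{ violates }S]\le\sum_e\Pr[e\in S\text{ and }e\text{ violates }S-e]\le2n.$$
Finally, $|T|=n-1$, and the initial probabilities sum to at most $1$. ∎

(6.4) **Lemma.** *Let $1\le R\le n$, and choose $t$ uniformly from $\{1,\dots,R\}$, independently of the samples. With probability at least $3/4$, the set $N$ of round $t$ satisfies the hypothesis of (5.1) with $k=16nh/R$.*

**Proof.** Fix a set $Q=Q(E)$ and vectors $x_v\le2\chi_Q$ as in (2.5). Imagine that all $R$ rounds are run, giving sets $N_1,\dots,N_R$. By (6.2),
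$$\sum_{t=1}^R|Q\cap N_t|\le2nh.$$
So at least three quarters of the rounds have $|Q\cap N_t|\le8nh/R$. In these rounds $x_v(N_t)\le16nh/R$ for every $v$. ∎

## 7. Complexity

**The covering.** If $m\le n^{3/2}$, apply (4.2) with $K=G$ and $A=E$. This takes $\tilde O(nm)\le\tilde O(n^2m^{1/3})$ steps.

If $m>n^{3/2}$, put
$$R=\lceil m^{1/6}\rceil,\qquad L=\lceil m^{2/3}/n\rceil .$$
Since $m\le n^2$, we have $L\le R\le n$. Construct $F$ and $K$ by (4.3). Run a random number $t\le R$ of rounds as in (6.4), and apply (5.1) to the last one. Pass to the frame $G$ by (4.4), and restore the costs on $F$ by (4.1). The result is a covering of $G$ with a feasible potential, so it is optimal by (2.3).

The expected numbers of steps are as follows. The second line is conditional on the event of (6.4).

| Part | Steps |
|---|---|
| Sampling, by (4.2) and (6.3) | $\tilde O(n^2R(L+R))$ |
| Admitting $N$, by (5.1) | $\tilde O(nm/R+n^3L/R^2)$ |
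| Restoring the costs on $F$ | $\tilde O(nm/L)$ |

Every entry is $\tilde O(n^2m^{1/3})$. By Markov's inequality, an attempt finishes within a suitable limit of this order with probability at least $1/2$. We restart any attempt that exceeds the limit. This gives the same bound for the unconditional expectation.

**The packing.** Let $B$ be the optimal covering, and let $p$ be the distance function from $s$ in its auxiliary digraph. If $d$ is integral, so is $p$. Let $p_0<\dots<p_l$ be the values of $p$, and put $V_i=\{v:p(v)\ge p_i\}$ for $i\ge1$. The *classes* of $V_i$ are the components of the graph on $V_i$ that joins $u$ and $v$ when $u\Rightarrow v$. Frank [7, §§2–3 and (5.1)] proved the following.

(7.1) *Every class $X$ is a kernel. For every weak component $Y$ of $G-X$, the edges leaving $Y$ form a dicut that contains exactly one edge of $B$.*

Give each dicut arising from $V_i$ the weight $p_i-p_{i-1}$. These dicuts partition the edges entering $V_i$. So an edge $uv$ carries total weight $p(v)-p(u)\le d(uv)$, with equality on $B$. We obtain a packing of total weight $d(B)$, which is therefore maximum. It remains to compute it quickly.

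The classes of $V_i$ are the intersections with $V$ of the weak components of the part of $J$ reachable from $V_i$. Indeed, a node $z$ of this part is reached from some $u\in V_i$ and reaches some vertex of $V$. All vertices of $V$ reached from $z$ lie in the class of $u$. Assign this class to $z$; then the ends of every arc get the same class. Conversely, related vertices of $V_i$ are joined by a path in this part. The part grows as $i$ decreases, so a union–find structure lists the classes of all levels in $\tilde O(n^2)$ steps.

The distinct classes form a laminar family with fewer than $2n$ members. For each of them, add up its weights over the levels at which it occurs. Decompose the inclusion forest into heavy paths, and process the classes path by path. Each vertex enters or leaves the current class $X$ only $O(\log n)$ times. Maintaining $G-X$ therefore needs $O(m\log n)$ edge insertions and deletions.

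A spanning forest can be maintained in $O(\log^2n)$ amortized steps per update [13]. For each class we read off the components $Y$ in $\tilde O(n)$ steps. Thus the packing is found in $\tilde O(n^2)$ steps, each dicut being given by its vertex set $Y$.

**The numbers.** In §4, every potential is zero or consists of path lengths in the original costs, with some costs replaced by zero. In §5, each value of $\lambda$ is an integer combination of the costs divided by an integer, and the potentials are path lengths at such a value. All these integers have size $n^{O(1)}$, and so do the inputs to (5.2). Hence rational input gives numbers of polynomial length. This completes the proof of Theorem B. ∎

## 8. Formal description of the algorithm

**Step 0.** (Preparation)

0.0 Contract the edges of cost zero. Remove loops and all but the cheapest of parallel edges. Choose $T$ and $s$.

0.1 If $m\le n^{3/2}$, apply (4.2) with $K=G$ and $A=E$, and go to Step 4.

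0.2 Choose $R$ and $L$ as in §7, and construct $F$ and $K$ by (4.3).

**Step 1.** (Sampling)

1.0 Set $\theta\equiv2^{-h}$, and choose $t\in\{1,\dots,R\}$ uniformly.

1.1 Perform $t$ rounds (6.1). Keep the covering, the potential and the set $N$ of the last round.

**Step 2.** (Admitting $N$)

2.0 If $N$ is empty, go to Step 3. Otherwise take the least $\lambda$ at which the potential is feasible on $E$.

2.1 Settle the covering and compute the tree, as in Part 1 of §5.

2.2 Lower $\lambda$ as in Part 2. If $\lambda>0$, go to 2.1.

**Step 3.** (Restoring the costs)

3.0 Replace the frame by $G$, add $2\chi_F$ to the covering, and set the costs on $F$ to zero.

3.1 Apply (4.1) to each edge of $F$.

**Step 4.** (Output) Return the covering, together with the edges contracted in 0.0, and the packing of §7.

If Steps 1–3 exceed the time limit of §7, start again at Step 1.

**Remark.** Randomness affects only the running time. The packing certifies that the covering is optimal.

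## References

[1] S. Assadi, A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching, *Proc. SOSA* (2024); arXiv:2307.02968.

[2] A. Bernstein, D. Nanongkai and C. Wulff-Nilsen, Negative-weight single-source shortest paths in near-linear time, *Proc. FOCS* (2022); arXiv:2203.03456.

[3] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM* **42** (1995) 488–499.

[4] W. Cui and S. Fujishige, A primal algorithm for the submodular flow problem with minimum-mean cycle selection, *J. Oper. Res. Soc. Japan* **31** (1988).

[5] J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Annals of Discrete Math.* **1** (1977) 185–204.

[6] J. T. Fineman, Single-source shortest paths with negative real weights in $\tilde O(mn^{8/9})$ time, *Proc. STOC* (2024); arXiv:2311.02520.

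[7] A. Frank, How to make a digraph strongly connected, *Combinatorica* **1** (1981) 145–153.

[8] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.

[9] H. N. Gabow, A framework for cost-scaling algorithms for submodular flow problems, *Proc. FOCS* (1993) 449–458.

[10] H. N. Gabow, Centroids, representations, and submodular flows, *J. Algorithms* **18** (1995) 586–628.

[11] B. Gärtner and E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, *Discrete Comput. Geom.* **25** (2001) 569–590.

[12] L. Georgiadis, D. Graf, G. F. Italiano, N. Parotsidis and P. Uznański, All-pairs 2-reachability in $O(n^\omega\log n)$ time, *Proc. ICALP* (2017); arXiv:1612.08075.

[13] J. Holm, K. de Lichtenberg and M. Thorup, Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity, *J. ACM* **48** (2001) 723–760.

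[14] R. M. Karp and J. B. Orlin, Parametric shortest path algorithms with an application to cyclic staffing, *Discrete Appl. Math.* **3** (1981) 37–45.

[15] T. Lengauer and R. E. Tarjan, A fast algorithm for finding dominators in a flowgraph, *ACM Trans. Program. Lang. Syst.* **1** (1979) 121–141.

[16] C. L. Lucchesi and D. H. Younger, A minimax theorem for directed graphs, *J. London Math. Soc.* (2) **17** (1978) 369–374.

[17] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.

[18] C. Nalam and T. Saranurak, Finding small dijoins in transitive closure time, *Proc. FSTTCS* (2025), LIPIcs **360**, article 46.

[19] N. E. Young, R. E. Tarjan and J. B. Orlin, Faster parametric shortest path and minimum-balance algorithms, *Networks* **21** (1991) 205–221.
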